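# Exact Last-Iterate Rates of Tseng's Splitting Method for Monotone Inclusion Problems with Hölder Continuous Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in F(x)+G(x)$, where $F$ is a sum of Hölder continuous operators with smallest exponent $\alpha\in(0,1)$, $G$ is maximally monotone, and $F+G$, but not necessarily $F$, is monotone. Zhang recently proved that Tseng's splitting method with step sizes proportional to $k^{-(1-\alpha)/2}$ has squared residual $O(K^{-\alpha}\ln K)$ at the best of its first $K$ iterates. We determine how far this result can be improved. For the same step sizes, the worst-case squared residual of the last iterate has exact order $K^{-\alpha}(\ln K)^{1/(1-\alpha)}$. Dividing the step sizes by $\sqrt{1+\ln k}$ reduces this to $K^{-\alpha}\ln K$, and no fixed nonincreasing sequence of step sizes achieves $o(K^{-\alpha}\ln K)$. These two lower bounds use a nonmonotone $F$ in a dimension that grows with $K$. When $G=0$, Zhang's step sizes give the exact worst-case order $K^{-\alpha}\ln K$ for both the best and the last iterate, already in $\mathbb R^4$, and the iterates can be unbounded in $\mathbb R^3$.

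## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. The problem studied in this paper is
$$0\in T(x):=F(x)+G(x).\tag{1.1}$$
We adopt the assumptions of Zhang [1]. The operator $G:\mathcal H\to2^{\mathcal H}$ is maximally monotone, $T$ is monotone, the solution set $\mathrm{SOL}$ is nonempty, and $F=\sum_{i=1}^NF_i$ with
$$\|F_i(x)-F_i(y)\|\le L_i\|x-y\|^{\alpha_i},\qquad\forall x,y\in\mathcal H,\tag{1.2}$$
where $\alpha_i\in(0,1]$. We put $\alpha=\min_i\alpha_i$ and $L=\sum_iL_i>0$, and we assume throughout that $\alpha<1$.

Given $x_0$ and step sizes $s_k>0$, Tseng's splitting method [2] computes, for $k\ge1$,
$$y_k=J_{s_kG}\big(x_{k-1}-s_kF(x_{k-1})\big),\qquad x_k=y_k-s_k\big(F(y_k)-F(x_{k-1})\big),\tag{1.3}$$
where $J_{sG}=(I+sG)^{-1}$.

**Example 1 (Monotone equations).** If $G=0$, then $F$ is monotone and (1.3) is the extra-gradient (EG) method [3]:
$$y_k=x_{k-1}-s_kF(x_{k-1}),\qquad x_k=x_{k-1}-s_kF(y_k).$$

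For variational inequalities with a Hölder continuous operator, Nemirovski [4] bounded the gap function of the mirror-prox method. Dang and Lan [5] obtained the rate $O(K^{-\alpha})$ for the best squared residual of an EG-type method, and Stonyakin et al. [6] treated unknown Hölder parameters. Zhang [1] analysed (1.3) for the general problem (1.1) with the step sizes
$$s_k=s\,k^{-\frac{1-\alpha}2},\tag{1.4}$$
and proved for sufficiently small $s$ that
$$\min_{1\le k\le K}\operatorname{dist}(0,T(y_k))^2=O(K^{-\alpha}\ln K).\tag{1.5}$$
The same paper gives the last-iterate rate $O(K^{1-3\alpha}\ln K)$ for two accelerated methods when $\alpha>1/3$. It does not address the last iterate of (1.3), the need for the logarithm in (1.5), or the boundedness of the iterates.

Last-iterate rates have mainly been studied under Lipschitz continuity. The EG method has squared residual $O(K^{-1})$ at its last iterate for equations [7, 8] and for variational inequalities [9]; locally Lipschitz operators are treated in [10]. These proofs use a residual that is monotone, or nearly so, along the iteration. For Tseng-type methods with a general $G$, Tran-Dinh and Nguyen-Trung [11, Section 5.4] record the last-iterate rate as an open question in the Lipschitz case. We know of no last-iterate rate for (1.3) under (1.2).

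The closest results in form concern the subgradient method for Lipschitz convex minimization. With steps $k^{-1/2}$, its last iterate loses exactly a factor $\ln K$ [12, 13]. Zamani and Glineur [14] found exact last-iterate rates for constant steps. Kornowski and Shamir [15] proved that the best rate for a schedule independent of $K$ is $\sqrt{\ln K/K}$.

### 1.1 Our Contributions

Fix $\alpha$, $L$, $R>0$ and the step sizes. Let $\mathcal W_K$ be the supremum of $\operatorname{dist}(0,T(y_K))^2$ over all problems (1.1) with $N=1$ and all $x_0$ within distance $R$ of a solution. Our lower bounds need only $N=1$, and our upper bounds hold for every $N$.

First, for the step sizes (1.4) with any $s>0$, we prove (Theorem 2 and Corollary 6) that
$$\mathcal W_K=\Theta\Big(K^{-\alpha}(\ln K)^{\frac1{1-\alpha}}\Big).$$
Thus the last iterate has the same polynomial rate as in (1.5) for every $\alpha\in(0,1)$, but (1.5) itself is false for the last iterate.

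Next, we prove that the shorter step sizes
$$s_k=s\,k^{-\frac{1-\alpha}2}(1+\ln k)^{-\frac12}\tag{1.6}$$
with $s=R^{1-\alpha}/L$ give $\mathcal W_K\le C_\alpha L^2R^{2\alpha}K^{-\alpha}\ln K$. Conversely, every nonincreasing sequence of step sizes satisfies (Theorem 7)
$$\limsup_{K\to\infty}\frac{K^\alpha\,\mathcal W_K}{\ln K}\ge c_\alpha L^2R^{2\alpha}.$$

Finally, we consider $G=0$ with the step sizes (1.4). The bound (1.5) then holds for the last iterate (Theorem 2). Its logarithm cannot be removed, even for the best iterate in $\mathbb R^4$, and there is an equation in $\mathbb R^3$ for which $\|x_k\|\to\infty$ (Theorem 9).

**Remark 1.** The lower bounds concern the method (1.3), not all first-order methods, and the instances in the residual bounds depend on $K$. The main construction, in Section 3, uses the fact that [1] requires monotonicity of $T$ and not of $F$. For the step sizes (1.4), monotone $F$ and arbitrary $G$, our results place the power of the logarithm in $[1,\frac1{1-\alpha}]$ and do not determine it.

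### 1.2 Preliminaries

We write $a_+=\max\{a,0\}$ and $\Delta a_k=a_k-a_{k-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line. We identify $\mathbb C$ with $\mathbb R^2$. For the iteration (1.3), put
$$v_k=x_{k-1}-x_k,\qquad e_k=y_k-x_k,\qquad t_k=v_k/s_k,\qquad\rho_k=(Ls_k)^{\frac1{1-\alpha}}.$$
Then $e_k=s_k(F(y_k)-F(x_{k-1}))$, and the definition of the resolvent gives $t_k\in T(y_k)$. This is the view of Tseng's method as an inexact proximal point method, due to Solodov and Svaiter [16].

The method is invariant under scaling. Replace $F$, $G$, $x_0$, $s_k$ by $\frac\lambda\sigma F(\cdot/\lambda)$, $\frac\lambda\sigma G(\cdot/\lambda)$, $\lambda x_0$, $\sigma s_k$. Then the iterates are multiplied by $\lambda$, the residuals by $\lambda/\sigma$, and an $\alpha$-Hölder constant by $\lambda^{1-\alpha}/\sigma$.

We use two theorems of Minty. A monotone operator $G$ is maximal if and only if $I+G$ is surjective, and then its resolvents are nonexpansive and defined everywhere [17]. An $\alpha$-Hölder map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [18].

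## 2 Last-Iterate Upper Bounds

We do not rely on monotonicity of $\|v_k\|$. Instead we compare the means of the $v_k$ over blocks of lengths $1,2,4,\dots$, and show that each doubling causes only an additive error. This plays the role that suffix averaging has in [12].

**Lemma 1.** Let $x_0,\dots,x_n\in\mathcal H$, $v_k=x_{k-1}-x_k$ and $V=\max_k\|v_k\|^2$. Suppose that $\varepsilon_1,\dots,\varepsilon_n,\tau\ge0$ satisfy, for $1\le i<j\le n$,
$$\|x_j-x_i\|^2+\tfrac12\|v_j-v_i\|^2\le\|x_{j-1}-x_{i-1}\|^2+\varepsilon_i+\varepsilon_j+\tau(j-i)^2.\tag{2.1}$$
Let $\nu(m)$ be the largest mean of $3m^2$ consecutive terms $\varepsilon_k$. If $M=2^J$ and $4M^2\le n$, then
$$\|v_n\|^2\le\frac1{M^2}\sum_{k=1}^n\|v_k\|^2+9\sum_{j=0}^J\nu(2^j)+6M^2\tau+\frac{8M^2}nV.$$

*Proof.* Put
$$a_m(k)=\frac{\|x_k-x_{k-m}\|^2}{m^2}\le V,\qquad d_m(k)=\|v_k-v_{k-m}\|^2,\qquad E_m=6\nu(m)+3m^2\tau.$$
Fix $m\le M$ and $4m^2\le k\le n$, and let $k'=k-3m^2$. Dividing (2.1) with $j-i=m$ by $m^2$ and summing over $j$ gives
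$$a_m(k)\le a_m(l)+E_m\qquad(k'\le l\le k),\tag{2.2}$$
$$\frac1{2m^2}\sum_{l=k'+1}^kd_m(l)\le a_m(k')-a_m(k)+E_m.\tag{2.3}$$
By the parallelogram law and the convexity of $\|\cdot\|^2$,
$$\frac{a_m(l)+a_m(l-m)}2=a_{2m}(l)+\frac14\Big\|\frac1m\sum_{r=l-m+1}^l(v_r-v_{r-m})\Big\|^2\le a_{2m}(l)+\frac1{4m}\sum_{r=l-m+1}^ld_m(r).$$
We average this over $k-m^2<l\le k$, and use (2.2) on the left and (2.3) on the right. After rearranging,
$$a_m(k)\le\tfrac23\max_{k-m^2<l\le k}a_{2m}(l)+\tfrac13a_m(k')+E_m.$$

Let $S_m=\max_{m\le k\le n}k\,a_m(k)$. Multiplying the last inequality by $k$ gives
$$k\,a_m(k)\le\tfrac23S_{2m}+\tfrac13S_m+4m^2V+nE_m,$$
which holds trivially for $k<4m^2$ as well. Hence
$$S_m\le S_{2m}+6m^2V+\tfrac32nE_m.\tag{2.4}$$
For $m=M$, we average (2.2) over $k-M^2<l\le k$ and use $a_M(l)\le\frac1M\sum_{r=l-M+1}^l\|v_r\|^2$. This yields
$$S_M\le\frac n{M^2}\sum_{k=1}^n\|v_k\|^2+nE_M+4M^2V.$$
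Now add (2.4) for $m=1,2,4,\dots,M/2$, and use $n\|v_n\|^2\le S_1$ and $\sum_{j\le J}4^j\le\frac43M^2$. ∎

**Theorem 2 (Convergence Rate).** Let the assumptions of Section 1 hold, and let $\|x_0-x^*\|\le R$ for some $x^*\in\mathrm{SOL}$. Suppose that $s_k$ is nonincreasing, $ks_k$ is nondecreasing, and $s_k^2\ln k\to0$. Then, for all $K\ge1$,
$$\operatorname{dist}(0,T(y_K))^2\le\|t_K\|^2\le\frac{C\Lambda_K}{s_K^2},\qquad\Lambda_K:=\frac1K\Big(1+\sum_{k=1}^K\rho_k^2\Big)+\rho_K^2(1+\ln K)^q.$$
Here $q=\frac1{1-\alpha}$ in general, and $q=1$ if $G=0$. The constant $C$ depends only on $\alpha$, $L$, $R$ and $\{s_k\}$.

In particular, the bound is $O(K^{-\alpha}(\ln K)^q)$ for (1.4) and $O(K^{-\alpha}\ln K)$ for (1.6).

*Proof.* All constants, and the meaning of "large", depend only on the data listed in the statement. We have $x^*=J_{s_kG}(x^*-s_kF(x^*))$, and resolvents are nonexpansive. Hence, for each fixed $k$, the norms of $y_k-x^*$ and $x_k-x^*$ are bounded by such a constant.

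*Step 1: basic estimates.* By (1.2), $\|F(x)-F(y)\|\le L(\|x-y\|^\alpha+\|x-y\|)$. Since $y_k-x_{k-1}=e_k-v_k$,
$$\|e_k\|\le\rho_k^{1-\alpha}\big(\|e_k\|^\alpha+\|v_k\|^\alpha\big)+Ls_k\big(\|e_k\|+\|v_k\|\big).$$
Young's inequality and $s_k\to0$ give, for large $k$,
$$\|e_k\|^2\le C\big(\rho_k^2+\rho_k^{2-2\alpha}\|v_k\|^{2\alpha}+s_k^2\|v_k\|^2\big)\le\tfrac18\|v_k\|^2+C\rho_k^2.\tag{2.5}$$
Monotonicity gives $\langle v_k,y_k-x^*\rangle\ge0$. As in [1], it follows that
$$\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2\ge\|v_k\|^2-2\langle v_k,e_k\rangle\ge\tfrac14\|v_k\|^2-C\rho_k^2$$
for large $k$. Therefore $\sum_{k\le K}\|v_k\|^2\le CK\Lambda_K$.

*Step 2: apply Lemma 1.* Let $K$ be large and put $V=\max_{K/2<k\le K}\|v_k\|^2$. On this range, $s_K\le s_k\le2s_K$. For $K/2<i<j\le K$ we have
$$v_j-v_i=s_j(t_j-t_i)-\kappa v_i,\qquad 0\le\kappa:=1-\frac{s_j}{s_i}\le\frac{j-i}j\le\frac{2(j-i)}K.$$
By monotonicity and $\|y_j-y_i\|\le(j-i)\sqrt V+\|e_j-e_i\|$,
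$$2\langle v_j-v_i,y_j-y_i\rangle\ge-3\kappa(j-i)V-\|e_j-e_i\|^2.$$
Moreover,
$$\|x_{j-1}-x_{i-1}\|^2-\|x_j-x_i\|^2=\|v_j-v_i\|^2+2\langle v_j-v_i,y_j-y_i\rangle-2\langle v_j-v_i,e_j-e_i\rangle,$$
and the last term is at least $-\frac12\|v_j-v_i\|^2-2\|e_j-e_i\|^2$. So (2.1) holds for the last $n=\lceil K/2\rceil$ steps, with $\varepsilon_k=6\|e_k\|^2$ and $\tau=6V/K$.

Fix $\delta\in(0,\frac18]$ and choose $M=2^J$ with $\delta K/4<M^2\le\delta K$. Lemma 1 gives
$$\|v_K\|^2\le52\delta V+C_\delta\Lambda_K+9\sum_{j=0}^J\nu(2^j).\tag{2.6}$$

*Step 3: bound the sum in (2.6).* By (2.5),
$$\nu(m)\le C\big(\rho_K^2+\rho_K^{2-2\alpha}V^\alpha+s_K^2V\big).\tag{2.7}$$
Since $J+1\le C\ln K$ and $s_K^2\ln K\to0$, Young's inequality gives, for large $K$,
$$9\sum_{j=0}^J\nu(2^j)\le2\delta V+C_\delta\rho_K^2(\ln K)^q\tag{2.8}$$
with $q=\frac1{1-\alpha}$.

Now let $G=0$. Monotonicity between $x_{k-1}$ and $x_k$ gives $\langle F(x_k)-F(x_{k-1}),F(y_k)\rangle\le0$. As in the Lipschitz analyses [8, 9], this means that
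$$\|F(y_k)-F(x_{k-1})\|^2-\|F(y_k)-F(x_k)\|^2\le\|F(x_{k-1})\|^2-\|F(x_k)\|^2.$$
The first term equals $\|e_k\|^2/s_k^2$. For large $k$,
$$s_k^2\|F(y_k)-F(x_k)\|^2\le\big(\rho_k^{1-\alpha}\|e_k\|^\alpha+Ls_k\|e_k\|\big)^2\le\tfrac12\|e_k\|^2+C\rho_k^2.$$
We sum over $3m^2$ consecutive indices in $(K/2,K]$ and use $s_k^2\|F(x_{k-1})\|^2=\|v_k-e_k\|^2\le C(V+\rho_K^2)$. This gives
$$\nu(m)\le C\big(V/m^2+\rho_K^2\big).$$
Apply this bound for $j>j_0$ and (2.7) for $j\le j_0$, with $j_0=j_0(\delta)$ large. Then (2.8) holds with $q=1$.

*Step 4: conclude.* For $K/2<k\le K$ we have $\Lambda_k\le\Gamma\Lambda_K$, where $\Gamma=2^{2/(1-\alpha)}$. Let $Z_K=\max_{k\le K}\|v_k\|^2/\Lambda_k$ and $\delta=1/(108\Gamma)$. By (2.6) and (2.8), there is a constant $K_1$ such that
$$\|v_K\|^2/\Lambda_K\le\tfrac12Z_K+C\qquad(K\ge K_1).$$
Hence $Z_K\le\max\{Z_{K_1},2C\}$, which is the claim.

For (1.4), $\rho_k^2$ is a multiple of $1/k$. For (1.6), it is a multiple of the summable sequence $k^{-1}(1+\ln k)^{-1/(1-\alpha)}$. This gives the two stated rates. ∎

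## 3 Last-Iterate Lower Bounds

The power $\frac1{1-\alpha}$ in Theorem 2 comes from a feedback. In units where $\rho_K=1$, steps of length $\ell$ allow errors of size $\ell^\alpha$. These errors allow $\ell^2$ to grow by $\ell^{2\alpha}$ on each of about $\ln K$ time scales. We now construct a problem on which this growth occurs.

### 3.1 An Accelerating Path and a Pair of Embeddings

In Sections 3.1 and 3.2, $n$ is large, $\gamma=\alpha/4$, and constants depend only on $\alpha$. The notation $\widetilde O$ hides a power of $\ln n$. The symbol $o_n$ denotes a quantity that is $O(n^{-c})$, uniformly in all indices. Thus $\widetilde O(1)\,o_n=o_n$.

**Lemma 3.** There are a Euclidean space $U$, points $u_k\in U$ and numbers $\ell_k\ge1$, indexed by the integers $k\le n$, such that $u_k=0$ for $k<0$, $\ell_k=1$ for $k\le1$, and the following hold.

- **(P1)** $\ell_k=\widetilde O(1)$, $|\Delta\ell_k|=\widetilde O(n^{\gamma-1})$, and $\ell_n^2\ge c(\ln n)^{1/(1-\alpha)}$.
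- **(P2)** $\|u_k\|=\widetilde O(\sqrt n)$, $\big|\|u_k\|^2-\|u_{k-1}\|^2\big|=\widetilde O(1)$, and $\|\Delta u_k-\Delta u_{k-1}\|\le2$. For $k\ge0$, $\|\Delta u_k\|=\ell_k+o_n$.
- **(P3)** $\langle\Delta u_k-\Delta u_l,u_k-u_l\rangle\le C(\ell_k^{2\alpha}+\ell_l^{2\alpha})$ for all $k,l$.
- **(P4)** $\|u_k-u_l\|\ge\max\{\ell_k-o_n,\sqrt{|k-l|}\}$ for distinct $k,l\ge-1$.
- **(P5)** $\langle\Delta u_{k+1}-\Delta u_k,u_k-u_l\rangle\le o_n\|u_k-u_l\|$ for $0\le k<n$ and $l\ge-1$.
- **(P6)** The vectors $u_0$ and $u_1-u_0$ are orthonormal, and they are orthogonal to $u_l-u_1$ for all $l\ge1$.

*Proof.* Choose the integer $p$ with $4^p\le n<4^{p+1}$, and put $J=\lfloor\gamma p\rfloor$. For $1\le j\le J$, let
$$\theta_j=2^{j-p},\qquad b_j=j^{\frac\alpha{2(1-\alpha)}}.$$
Define $k_J=n$, $k_{j-1}=k_j-\theta_j^{-2}$ and $I_j=(k_{j-1},k_j]$. Then
$$k_0\ge2n/3,\qquad n-k_{j-1}\le\tfrac43\theta_j^{-2},\qquad\theta_J^2\le4n^{\gamma-1}.$$
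Define $w_k=(w_k^1,\dots,w_k^J)\in\mathbb C^J$ by
$$w_k^j=\frac{b_j}{\theta_j}\,\min\{1,\theta_j^2(k-k_{j-1})_+\}\,(1+\mathrm i\theta_j)^{-(k-k_{j-1})}.$$
So the $j$th coordinate is a rotation that is switched on during $I_j$. With orthonormal vectors $\xi_0,\dots,\xi_n$, set
$$u_k=\Big(w_k,\sum_{0\le r\le k}\xi_r\Big),\qquad\ell_k^2=1+\sum_{j=1}^J\theta_j^2|w_k^j|^2.$$
Property (P6) follows from $w_0=w_1=0$.

The number $\theta_j|w_k^j|$ is at most $b_j$, is at least $b_j/2$ for $k\ge k_j$, and changes by at most $2b_j\theta_j^2$ in one step. For $k\in I_j$ we therefore have
$$\ell_k^2\ge1+\tfrac14\sum_{i<j}b_i^2\ge cj^{\frac1{1-\alpha}},\qquad\text{and hence}\qquad b_j^2\le C\ell_k^{2\alpha}.$$
These facts give (P1).

A direct calculation shows that
$$\Delta w_k^j=-\mathrm i\theta_jw_k^j+d_k^j,$$
where $|d_k^j|\le b_j\theta_j$ for $k\in I_j$ and $d_k^j=0$ otherwise. It follows that
$$\|\Delta w_k-\Delta w_{k-1}\|=\widetilde O(\theta_J)\le n^{-1/3},\qquad\|w_k\|^2-\|w_{k-1}\|^2=2\langle d_k,w_k\rangle-\|\Delta w_k\|^2=\widetilde O(1).$$
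Together with $\|d_k\|=o_n$, this gives (P2).

Multiplication by $\mathrm i\theta_j$ is skew, so
$$\langle\Delta w_k-\Delta w_l,w_k-w_l\rangle=\langle d_k-d_l,w_k-w_l\rangle.$$
For $k\in I_j$ we have $|\langle d_k,w_k-w_l\rangle|\le2b_j^2\le C\ell_k^{2\alpha}$, and $d_k=0$ for $k\le k_0$. The $\xi$-coordinates contribute at most $1$ to the left side of (P3), so (P3) holds.

Next, $\|u_k-u_l\|^2=\|w_k-w_l\|^2+|k-l|$ for $k,l\ge-1$. This proves (P4) when $|k-l|>n^{1/4}$. If $0<|k-l|\le n^{1/4}$, the bound on the second differences gives $\|w_k-w_l\|\ge\|\Delta w_k\|-n^{-1/12}$, and (P4) follows again.

Finally, in (P5) the $\xi$-coordinates contribute $-1$ if $l\ne k$, and the $w$-coordinates contribute at most $n^{-1/3}\|w_k-w_l\|$. ∎

The next lemma uses Schoenberg's embedding of powers of the Euclidean metric [19], with two complementary exponents.

**Lemma 4.** Let $z_*$ be a point of a Euclidean space $X$. There are a Hilbert space $E$ and maps $\psi,\varphi:X\to E$ that vanish at $z_*$ and satisfy
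$$\|\psi(z)-\psi(z')\|=C_1\|z-z'\|^\alpha,\qquad\|\varphi(z)-\varphi(z')\|=C_2\|z-z'\|^{1-\alpha},$$
$$\langle\psi(z),\varphi(z')\rangle=\|z-z'\|-\|z-z_*\|-\|z'-z_*\|.$$
The constants $C_1,C_2>0$ depend only on $\alpha$.

*Proof.* The Gaussian kernel is positive definite. So there is a continuous map $f$ into a separable Hilbert space $E_0$ with $\langle f(z),f(z')\rangle=e^{-\|z-z'\|^2}$. In $E=L^2((0,\infty),dt/t;E_0)$, define
$$\psi(z)(t)=t^\alpha\big(f(z/t)-f(z_*/t)\big),\qquad\varphi(z)(t)=-\frac{t^{1-\alpha}}{\sqrt\pi}\big(f(z/t)-f(z_*/t)\big).$$
For $0<\beta<1$, the integral $\int_0^\infty t^{2\beta-1}(1-e^{-r^2/t^2})\,dt$ is a finite multiple of $r^{2\beta}$. For $\beta=\frac12$ it equals $\sqrt\pi\,r$. Taking $\beta=\alpha$, $1-\alpha$ and $\frac12$ gives the three identities. ∎

### 3.2 The Hard Instance

**Theorem 5 (Lower Bound).** There are $c>0$ and $n_0$, depending only on $\alpha$, with the following property. Let $L,R>0$ and let $\{s_k\}$ be nonincreasing. Suppose that $K>n\ge n_0$ satisfy
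$$s_{K-n}\le\Big(1+\frac1n\Big)s_K,\qquad\rho_K\le2^{K-n}R.$$
Then there are a finite-dimensional problem (1.1), with $F$ being $\alpha$-Hölder with constant $L$, and a point $x_0$ within distance $R$ of a solution, such that
$$\operatorname{dist}(0,T(y_K))^2\ge cL^2\rho_K^{2\alpha}(\ln n)^{\frac1{1-\alpha}}.$$

*Proof.* Since $y_K$ does not depend on $s_{K+1}$, we may assume that $s_{K+1}=s_K$. We divide all step sizes by $s_K$ and subtract $K_0=K-n+1$ from all iteration indices. The initial point is now $x_{-K_0}$, and the iterate of interest is $y_{n-1}$. Moreover, $s_k\ge1$ for all $k\le n$, and $s_k\le1+1/n$ for $0\le k\le n$.

We construct a problem whose Hölder constant depends only on $\alpha$, and rescale it at the end.

*Step 1: attach a second coordinate to the path.* Take $u_k$ and $\ell_k$ from Lemma 3. Let $D=n^{1/2+\gamma}$, and apply Lemma 4 to $X=U\times\mathbb R$ with $z_*=(0,D)$. We write $\psi(u)$ for $\psi(u,0)$. Define
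$$z_k=\Big(u_{k-1},\frac{\ell_k}{10}\Big),\qquad\kappa_k=\ell_k^{2\alpha-1},\qquad\eta_k=\kappa_k\varphi(z_k).$$
Note that $\eta_k=\eta_0$ for $k\le0$. With $r_k(u)=\|(u,0)-z_k\|$ and $r_*(u)=\|(u,0)-z_*\|$, we have
$$\langle\psi(u),\eta_k\rangle=\kappa_k\big(r_k(u)-r_*(u)-\|z_k-z_*\|\big).\tag{3.1}$$
On the convex hull of the $u_k$ we have $\|\nabla r_*(u)\|\le\|u\|/D=o_n$.

Put $h_k=\psi(u_k)-\psi(u_{k-1})$ for $k\ge1$ and $h_k=0$ for $k\le0$. By Lemma 4, (P1) and (P2),
$$\|h_k\|\le C\ell_k^\alpha,\qquad\|\Delta\eta_k\|\le C\kappa_k\ell_k^{1-\alpha}+C|\Delta\kappa_k|D^{1-\alpha}\le C\ell_k^\alpha.\tag{3.2}$$

*Step 2: show that, for $0\le l<k\le n$,*
$$\langle\Delta\eta_k-\Delta\eta_l,\eta_k-\eta_l\rangle\le C(\ell_k^{2\alpha}+\ell_l^{2\alpha}).\tag{3.3}$$
Twice the left side equals
$$\|\eta_k-\eta_l\|^2-\|\eta_{k-1}-\eta_{l-1}\|^2+\|\Delta\eta_k-\Delta\eta_l\|^2,$$
and the last term is controlled by (3.2). With $X_{kl}=\|z_k-z_l\|^2$ and $Y_k=\|z_k-z_*\|^2$, Lemma 4 gives
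$$C_2^{-2}\|\eta_k-\eta_l\|^2=\kappa_k\kappa_lX_{kl}^{1-\alpha}+(\kappa_k-\kappa_l)\big(\kappa_kY_k^{1-\alpha}-\kappa_lY_l^{1-\alpha}\big).$$
Here $X_{kl}\le D^2$ and $Y_k=(1+o_n)D^2$. We estimate the change of this expression from $(k-1,l-1)$ to $(k,l)$.

The changes of $\kappa_k$ and $\kappa_l$ contribute $\widetilde O(n^{\gamma-1}D^{2-2\alpha})=\widetilde O(n^{3\gamma-\alpha})=o_n$. By (P1) and (P2), $|\Delta Y_k|=\widetilde O(1)$, so the changes of $Y_k$ and $Y_l$ contribute $\widetilde O(D^{-2\alpha})=o_n$. The change of $X_{kl}$ contributes
$$\kappa_k\kappa_l\big(X_{kl}^{1-\alpha}-X_{k-1,l-1}^{1-\alpha}\big)\le\kappa_k\kappa_lX_{kl}^{-\alpha}\,(X_{kl}-X_{k-1,l-1})_+.$$
By (P4), $X_{kl}\ge\ell_k\ell_l/2$, so $\kappa_k\kappa_lX_{kl}^{-\alpha}\le2$. By (P1) and (P3),
$$X_{kl}-X_{k-1,l-1}\le2\langle\Delta u_{k-1}-\Delta u_{l-1},u_{k-1}-u_{l-1}\rangle+o_n\le C(\ell_k^{2\alpha}+\ell_l^{2\alpha}).$$
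This proves (3.3).

*Step 3: show that, for $1\le k\le n$ and $0\le l\le n$ with $l\ne k$,*
$$\langle\Delta h_k,\eta_k-\eta_l\rangle\ge\tfrac13\ell_k^{2\alpha}.\tag{3.4}$$
First let $k\ge2$. By (3.1),
$$\langle\Delta h_k,\eta_l\rangle=\kappa_l\omega_l+o_n,\qquad\omega_l:=r_l(u_k)-2r_l(u_{k-1})+r_l(u_{k-2}),$$
and this also holds for $l=k$. Since $r_k(u_{k-1})=\ell_k/10$, (P2) gives $\omega_k\ge\frac95\ell_k-o_n$.

For $l\ne k$, the concavity of the square root, (P2) and (P5) give
$$\omega_l\le\frac{\|\Delta u_k\|^2+\|\Delta u_{k-1}\|^2+2\langle\Delta u_k-\Delta u_{k-1},u_{k-1}-u_{l-1}\rangle}{2r_l(u_{k-1})}\le\frac{\ell_k^2}{\|u_{k-1}-u_{l-1}\|}+o_n.$$
If $|k-l|\le n^{1/4}$, then $\kappa_l=\kappa_k+o_n$, and the last denominator is at least $\ell_k-o_n$ by (P4). Otherwise that denominator is at least $n^{1/8}$. In both cases $\kappa_l\omega_l\le\ell_k^{2\alpha}+o_n$, and (3.4) follows.

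For $k=1$ we have $\langle\Delta h_1,\eta_l\rangle=\kappa_l(r_l(u_1)-r_l(u_0))+o_n$. By (P6), the difference in parentheses is at least $\frac9{10}$ for $l=1$, at most $\sqrt2-1$ for $l=0$, and nonpositive for $l\ge2$. Since $\kappa_0=\kappa_1=1$, (3.4) holds in this case too.

*Step 4: construct $T$.* Replace $E$ by the span of the vectors $\eta_k$ and $\psi(u_k)$, and replace $\psi$ by its projection onto this span. This preserves (3.1)–(3.4) and the Hölder bound on $\psi$.

Let $Z$ have an orthonormal basis $\{\zeta_k:-K_0\le k\le n\}$, and let $\mathcal H=U\times E\times E\times Z$. With $\delta_k=\min\{1,2^k\}$ and a constant $A\ge1$ chosen below, define for $-K_0\le k\le n$
$$y_k=(u_{k_+},\eta_k,0,0),\qquad e_k=(0,\ As_kh_k,\ As_kh_k,\ \delta_k\zeta_k),\qquad x_k=y_k-e_k,$$
where $s_kh_k$ means $0$ for $k\le0$. Put $t_k=(x_{k-1}-x_k)/s_k$ for $k>-K_0$, and let $\mathcal C=\operatorname{conv}\{y_0,\dots,y_n\}$. The diameter of $\mathcal C$ is $\widetilde O(\sqrt n)$.

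Only the first two components of $t_k$ enter inner products with differences of points of $\mathcal C$. They vanish for $k\le0$. For $k\ge1$ they equal
$$(-\Delta u_k,\ -\Delta\eta_k+A\Delta h_k)$$
up to an error of norm $A\,\widetilde O(1/n)$. By (P3), (3.3) and (3.4), for $0\le l<k\le n$,
$$\langle t_k-t_l,y_k-y_l\rangle\ge\Big(\frac A6-C\Big)(\ell_k^{2\alpha}+\ell_l^{2\alpha})-A\,o_n.$$
For $l=0$ we have also used $\Delta\eta_0=0$, $\ell_0=1$, and $\langle\Delta u_0,u_k-u_0\rangle=0$, which follows from (P6). The constant $C$ does not depend on $A$. We fix $A=6(C+1)$, and then the right side is positive for large $n$.

Thus the pairs $(y_k,t_k)$ together with $(y_0,0)$ form a monotone set. It stays monotone if we add all pairs $(y_k,t_k+\nu)$ with $\nu$ in the normal cone $N_{\mathcal C}(y_k)$. Let $T$ be a maximally monotone extension of the enlarged set.

We claim that $\operatorname{dom}T\subset\mathcal C$. If $y\notin\mathcal C$, there are $\nu$ and $k\ge0$ with $\langle\nu,y\rangle>\max_{\mathcal C}\langle\nu,\cdot\rangle=\langle\nu,y_k\rangle$. For any $t$, the product $\langle t_k+\lambda\nu-t,y_k-y\rangle$ is negative for large $\lambda$. Hence $T(y)=\emptyset$.

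*Step 5: construct $F$.* Let $\bar\kappa=\max_k\kappa_k$. For $u\in U$ and $\eta\in\operatorname{conv}\{\eta_k\}$, put
$$\Psi(u,\eta)=\langle\psi(u),\eta\rangle+\bar\kappa\,r_*(u).$$
By (3.1), $\Psi(\cdot,\eta)$ is, up to a constant, a convex combination of the smooth convex functions $\kappa_kr_k+(\bar\kappa-\kappa_k)r_*$. Also, $\Psi$ is affine in $\eta$. Hence $(\nabla_u\Psi,-\psi)$ is monotone. We define $F$ on $\mathcal C$ by
$$F(u,\eta,0,0)=A\big(-\nabla_u\Psi(u,\eta),\ \psi(u),\ \psi(u),\ 0\big).$$
Then $-F$ is monotone on $\mathcal C$.

We check that $F$ is Hölder continuous on $\mathcal C$. The gradient of $r_k$ is bounded by $1$ and is $(10/\ell_k)$-Lipschitz. So $\kappa_k\nabla r_k$ has $\alpha$-Hölder constant at most $C\ell_k^{\alpha-1}\le C$. Similarly, that of $\bar\kappa\nabla r_*$ is at most $C\bar\kappa D^{-\alpha}=o_n$. Hence $\nabla_u\Psi$ is $\alpha$-Hölder in $u$ with constant $C$.

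For the dependence on $\eta$, let $f=\Psi(\cdot,\eta)-\Psi(\cdot,\eta')=\langle\psi(\cdot),\eta-\eta'\rangle$ and $r=\|\eta-\eta'\|$. For every unit vector $\xi$,
$$r\langle\nabla f(u),\xi\rangle\le|f(u+r\xi)-f(u)|+Cr^{1+\alpha}\le Cr^{1+\alpha}.$$
Thus $\|\nabla f(u)\|\le Cr^\alpha$, and $F$ is $\alpha$-Hölder on $\mathcal C$ with constant $C$.

The points $x_k$ are distinct and lie outside $\mathcal C$. We may therefore define
$$F(x_k)=F(y_{k+1})-e_{k+1}/s_{k+1}\qquad(-K_0\le k<n).\tag{3.5}$$
For $k\ge0$, (3.1) and (P2) give
$$g_k:=\nabla_u\Psi(u_k,\eta_k)=\frac{\ell_k^{2\alpha-2}}{\sqrt{1.01}}\,\Delta u_k+o_n.$$
Hence $\|g_k\|\le C\ell_k^\alpha$ and $\|g_{k+1}-g_k\|\le C$. Put $g_k=g_0$ for $k<0$. Then
$$F(x_k)-F(y_k)=\big(A(g_k-g_{k+1}),\ 0,\ 0,\ -\delta_{k+1}\zeta_{k+1}/s_{k+1}\big),$$
and so
$$\|F(x_k)-F(y_k)\|\le C\delta_k^\alpha.\tag{3.6}$$

Let $y\in\mathcal C$. The last two components of $x_k-y$ show that $\delta_k\le\|e_k\|\le\sqrt2\|x_k-y\|$. Hence $\|y_k-y\|\le3\|x_k-y\|$, and (3.6) gives
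$$\|F(x_k)-F(y)\|\le C\|x_k-y\|^\alpha.$$
Now let $k\ne l$. By (P4) and $\|g_k\|\le C\ell_k^\alpha$, we have $\|F(y_k)-F(y_l)\|\le C\|u_{k_+}-u_{l_+}\|^\alpha$. Moreover, $\|x_k-x_l\|\ge\max\{\delta_k,\delta_l,\|u_{k_+}-u_{l_+}\|\}$. With (3.6), this gives
$$\|F(x_k)-F(x_l)\|\le C\|x_k-x_l\|^\alpha.$$
By [18], $F$ extends to an $\alpha$-Hölder map on $\mathcal H$, with a constant $L_0\ge1$ that depends only on $\alpha$.

*Step 6: construct $G$ and conclude.* Let $G=T-F$. It is monotone, because $\operatorname{dom}T\subset\mathcal C$ and $-F$ is monotone on $\mathcal C$. For each $z\in\mathcal H$, the continuous map $y\mapsto J_T(z+F(y))$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $z\in y+G(y)$. So $G$ is maximally monotone.

By (3.5),
$$x_{k-1}-s_kF(x_{k-1})=y_k+s_k\big(t_k-F(y_k)\big)\in y_k+s_kG(y_k),$$
and $x_k=y_k-s_k(F(y_k)-F(x_{k-1}))$. Thus $x_k$ and $y_k$ are the iterates of (1.3). The point $y_0$ is a solution, and $\|x_{-K_0}-y_0\|=2^{-K_0}$.

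Let $t\in T(y_{n-1})$. Monotonicity, (P2) and (3.2) give
$$\langle t,y_{n-1}-y_n\rangle\ge\langle t_n,y_{n-1}-y_n\rangle\ge\ell_n^2-C\ell_n^{2\alpha},\qquad\|y_{n-1}-y_n\|\le\ell_n+C\ell_n^\alpha.$$
Hence $\operatorname{dist}(0,T(y_{n-1}))\ge\ell_n/2$ for large $n$.

Finally, return to the original indices and step sizes by scaling with $\sigma=s_K$ and $\lambda=L_0^{-1/(1-\alpha)}\rho_K$. The Hölder constant becomes $L$, and the initial distance becomes $\lambda2^{-K_0}\le R$. The residual is multiplied by $\lambda/s_K=cL\rho_K^\alpha$. The theorem now follows from (P1). ∎

**Corollary 6.** For the step sizes (1.4) with any $s>0$,
$$\mathcal W_K=\Theta\big(K^{-\alpha}(\ln K)^{\frac1{1-\alpha}}\big).$$

*Proof.* The upper bound is Theorem 2. For large $K$, Theorem 5 applies with $n=\lfloor K^{1/3}\rfloor$, because $s_{K-n}/s_K\le K/(K-n)\le1+1/n$. ∎

### 3.3 The Best Nonincreasing Step Sizes

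Theorem 5 penalizes long steps, and a slow rotation penalizes short ones. We combine the two bounds in the way Kornowski and Shamir [15] do for the subgradient method.

**Theorem 7.** There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following hold.

1. The step sizes (1.6) with $s=R^{1-\alpha}/L$ give $\mathcal W_K\le C_\alpha L^2R^{2\alpha}K^{-\alpha}\ln K$ for all $K\ge2$.
2. Every nonincreasing positive sequence $\{s_k\}$ gives $\limsup_{K\to\infty}K^\alpha\mathcal W_K/\ln K\ge c_\alpha L^2R^{2\alpha}$.

*Proof.* Part 1 follows from Theorem 2 after scaling to $L=R=1$.

For part 2, first take $F=0$ and $G(x)=\mathrm i\mu x$ on $\mathbb C$, with $x_0=R$. This is the standard hard instance for the proximal point method; see [20]. We have $|y_K|^2=R^2\prod_{k\le K}(1+\mu^2s_k^2)^{-1}$. The choice $\mu^{-2}=\sum_{k\le K}s_k^2$ gives
$$\mathcal W_K\ge\frac{R^2}{3\sum_{k\le K}s_k^2}.\tag{3.7}$$

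Suppose that, for some $\epsilon>0$, we have $\mathcal W_K\le\epsilon L^2R^{2\alpha}K^{-\alpha}\ln K$ for all large $K$. We claim that, for all large $K$,
$$L^2s_K^2\le(C\epsilon)^{\frac{1-\alpha}\alpha}R^{2-2\alpha}\frac{K^{\alpha-1}}{\ln K},\tag{3.8}$$
where $C$ depends only on $\alpha$. Let $n=\lfloor K^{1/3}\rfloor$, and consider the indices $K'=K-jn$ with $0\le j<\lfloor K/(2n)\rfloor$.

If all of them satisfy $s_{K'-n}>(1+1/n)s_{K'}$, then $s_K\le s_1(1+1/n)^{-\lfloor K/(2n)\rfloor}$. This bound decays faster than any power of $K$, so (3.8) holds.

Otherwise Theorem 5 applies at some $K'\in(K/2,K]$. Since $\rho_K\le\rho_{K'}$,
$$cL^2\rho_K^{2\alpha}(\ln K)^{\frac1{1-\alpha}}\le\mathcal W_{K'}\le2\epsilon L^2R^{2\alpha}K^{-\alpha}\ln K.$$
As $L^2s_K^2=\rho_K^{2-2\alpha}$, this is (3.8).

Summing (3.8) and inserting the result in (3.7) gives, for large $K$,
$$\mathcal W_K\ge c\,\epsilon^{-\frac{1-\alpha}\alpha}L^2R^{2\alpha}K^{-\alpha}\ln K.$$
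Hence $\epsilon^{1/\alpha}\ge c$, which proves part 2. ∎

**Remark 2.** Part 2 fails on the subclass $G=0$. Replace the exponent $-\frac12$ in (1.6) by $-\frac\theta2$, where $1-\alpha<\theta<1$. Theorem 2 with $q=1$ then gives the rate $O(K^{-\alpha}(\ln K)^\theta)$.

## 4 Lower Bounds for Monotone Equations

In this section $G=0$ and the step sizes are (1.4). We start from the test operator of [1, Section 4.2] in the plane,
$$H(\eta)=(1+\mathrm i\sqrt\alpha)\,|\eta|^{\alpha-1}\eta,\qquad H(0)=0.$$
The EG iterates for $H$ stay at distance of order $k^{-1/2}$ from the solution. We use this persistent error to push another coordinate.

**Lemma 8.** Let $\eta_0\ne0$, $\bar\eta_k=\eta_{k-1}-s_kH(\eta_{k-1})$ and $\eta_k=\eta_{k-1}-s_kH(\bar\eta_k)$. Then $|\eta_k|$ and $|\bar\eta_k|$ lie between $ck^{-1/2}$ and $Ck^{-1/2}$ for all $k\ge1$. The constants depend only on $\alpha$, $s$ and $|\eta_0|$.

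*Proof.* With $\kappa=s_k|\eta_{k-1}|^{\alpha-1}$ we have $\bar\eta_k=m(\kappa)\eta_{k-1}$ and $\eta_k=M(\kappa)\eta_{k-1}$, where
$$m(\kappa)=1-\kappa(1+\mathrm i\sqrt\alpha),\qquad M(\kappa)=1-\kappa(1+\mathrm i\sqrt\alpha)|m(\kappa)|^{\alpha-1}m(\kappa).$$
Minimizing over $\kappa$ gives $|m|^2\ge\alpha/(1+\alpha)$.

The imaginary part of $(1+\mathrm i\sqrt\alpha)m$ is $\sqrt\alpha(1-2\kappa)$, so $M$ can vanish only at $\kappa=\frac12$. There $M=1-|m|^{1+\alpha}>0$. Also $M(0)=1$, and $|M|\to\infty$ as $\kappa\to\infty$. Hence $|M|\ge c$ everywhere, and $|M|\ge1$ for large $\kappa$. It follows that
$$|\eta_k|\ge\min\{|\eta_{k-1}|,ck^{-1/2}\},$$
which gives both lower bounds.

Since $M=1-\kappa(1+\mathrm i\sqrt\alpha)+O(\kappa^2)$, we have $|M|\le1-\kappa/2$ for $\kappa\le\kappa_0$, with some $\kappa_0>0$. If $\kappa>\kappa_0$, then $|\eta_{k-1}|\le Ck^{-1/2}$, and the recursion gives $|\eta_k|\le Ck^{-1/2}$. So $\eta_k$ is bounded, $\kappa\ge cs_k$, and
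$$|\eta_k|\le\max\{Ck^{-1/2},(1-cs_k)|\eta_{k-1}|\}.$$
As $ks_k\to\infty$, induction gives $|\eta_k|\le Ck^{-1/2}$. The upper bound for $\bar\eta_k$ follows from its definition. ∎

**Theorem 9.** Let $s,L,R>0$, $G=0$, and let the step sizes be (1.4). There is $c>0$, depending only on $\alpha,s,L,R$, such that the following hold for all large $K$. In both parts, $F$ is monotone and $\alpha$-Hölder with constant $L$, $F(0)=0$, and $\|x_0\|=R$.

1. There are $F$ and $x_0$ in $\mathbb R^3$, independent of $K$, with $\|x_K\|^2\ge c\ln K$.
2. There are $F$ and $x_0$ in $\mathbb R^4$, depending on $K$, with $\min_{1\le k\le K}\|F(y_k)\|^2\ge cK^{-\alpha}\ln K$.

*Proof.* Multiplying $F$ by a positive constant is equivalent to changing $s$. So it suffices to construct operators whose Hölder constants are bounded by an absolute constant.

For $\omega\in[0,1)$, $a\in\mathbb R$ and $\eta\in\mathbb C$, define
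$$b(\eta)=\Big(\min\{|\eta|,1\}^{\frac{1+\alpha}2}-\omega^{\frac{1+\alpha}2}\Big)_+,$$
$$P(a,\eta)=\frac\alpha2\begin{cases}-b(\eta)^2/(2+a),&a\ge-1,\\ 2(a+1)-(2+a)b(\eta)^2,&-2\le a\le-1,\\ -2,&a\le-2.\end{cases}$$
The function $P$ is bounded and nonpositive. Appendix A shows that the operators below are monotone and have the required Hölder bound. Bars denote the components of $y_k$. In both parts we start from $x_0=(0,R)$, and the last component follows the recursion of Lemma 8.

*Part 1.* Take $\omega=0$ and $F(a,\eta)=(P(a,\eta),H(\eta))$ on $\mathbb R\times\mathbb C$. Then $a_k$ is nondecreasing, and $0\le\bar a_k\le a_{k-1}+C$. By Lemma 8, $s_kb(\bar\eta_k)^2\ge c/k$. Hence
$$a_k-a_{k-1}\ge\frac c{k(2+a_{k-1})},\qquad\text{so}\qquad(2+a_k)^2\ge(2+a_{k-1})^2+\frac ck.$$
Summing over $k$ proves part 1.

*Part 2.* Let $Q:\mathbb C\to\mathbb C$ be the bounded Lipschitz monotone map of Appendix A, which satisfies $Q(u)=\mathrm iu$ for $|u|\le1$. Put $\mu=K^{-\alpha/2}$ and $\omega=K^{-\alpha/16}$.

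By Lemma 8, there is a constant $C_3$ with $\sum_{k\le K}s_k|\bar\eta_k|^{1+\alpha}\le C_3\ln K$. Put $D=\sqrt{2C_3\ln K}$, and define on $\mathbb C^2$
$$F(u,\eta)=\Big(\frac1DP\Big(\frac{\operatorname{Re}u}D,\eta\Big)+Q(\mu u),\ H(\eta)\Big).$$
Again by Lemma 8, there is $k_1=\lceil C\omega^{-2}\rceil$ such that $b(\eta_{k-1})=b(\bar\eta_k)=0$ for all $k>k_1$.

Consider first $k\le k_1$. The first component of $F$ is bounded, so $|u_k|,|\bar u_k|\le Ck_1$. The total displacement caused by $Q$ is therefore at most $C\mu k_1^2=o(1)$ as $K\to\infty$. Thus, uniformly in $k\le k_1$,
$$\bar u_k=u_{k-1}+o(1),\qquad u_k=a_k+o(1),\qquad a_k:=-\frac1D\sum_{j\le k}s_jP\Big(\frac{\operatorname{Re}\bar u_j}D,\bar\eta_j\Big).$$
The sequence $a_k$ is nonnegative and nondecreasing, so only the first case in the definition of $P$ occurs. This gives $a_{k_1}\le C_3\ln K/D=D/2$, and hence $|\bar u_k|\le D$.

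For $j\le c\omega^{-2}$, Lemma 8 gives $\min\{|\bar\eta_j|,1\}\ge2\omega$, and then $s_jb(\bar\eta_j)^2\ge c/j$. Hence $a_{k_1}\ge c\ln K/D$, and we obtain
$$c\sqrt{\ln K}\le|u_{k_1}|\le\tfrac12D+o(1).$$

Now let $k_1<k\le K$. When $b(\eta)=0$ and $|u|\le D$, the first component of $F$ equals $\mathrm i\mu u$. By induction, the points $u_k$ and $\bar u_k$ stay in this disc and satisfy
$$\bar u_k=(1-\mathrm i\mu s_k)u_{k-1},\qquad|u_k|^2=(1-\mu^2s_k^2+\mu^4s_k^4)|u_{k-1}|^2.$$
Since $\mu^2\sum_{k\le K}s_k^2\le C$, we have $|\bar u_k|^2\ge c\ln K$. Therefore $\|F(y_k)\|^2\ge cK^{-\alpha}\ln K$ for $k_1<k\le K$.

For $k\le k_1$ we have $\|F(y_k)\|^2\ge|\bar\eta_k|^{2\alpha}\ge ck_1^{-\alpha}$, which exceeds $K^{-\alpha}\ln K$ for large $K$. ∎

## 5 Conclusion

We have found the worst-case order of Tseng's splitting method with the step sizes of [1], under the assumptions of that paper and for every $\alpha\in(0,1)$. The squared residual has order $K^{-\alpha}\ln K$ at the best iterate and $K^{-\alpha}(\ln K)^{1/(1-\alpha)}$ at the last iterate. For equations, both have order $K^{-\alpha}\ln K$, although the iterates may be unbounded.

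Among fixed nonincreasing sequences of step sizes, (1.6) has the best last-iterate guarantee of the form $O(K^{-\alpha}\ln K)$, up to a factor that depends only on $\alpha$, and none achieves $o(K^{-\alpha}\ln K)$. We have not determined the power of the logarithm when $F$ is monotone and $G$ is arbitrary, or whether step sizes that sometimes increase can do better.

## Appendix A. Properties of the Operators in Section 4

Define $Q(0)=0$ and, for $r=|u|>0$,
$$Q(u)=\Big(\frac{3\min\{2,(r-1)_+\}}r+\mathrm i\min\{1,(3-r)_+\}\Big)u.$$

**Proposition 10.** For $\omega\in[0,1)$, $D\ge1$ and $0<\mu\le1$, the map $Q$ and both operators in the proof of Theorem 9 are monotone. They are $\alpha$-Hölder with an absolute constant.

*Proof.* Almost everywhere we have $|\nabla b|\le|\eta|^{(\alpha-1)/2}$ and $|\nabla(b^2)|\le2$. Thus $P$ is bounded and Lipschitz with absolute constants, and so is $Q$. Such maps are $\alpha$-Hölder with an absolute constant. The map $H$ is $\alpha$-Hölder with constant $2^{1-\alpha}\sqrt{1+\alpha}$ by [1, Appendix A].

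All these maps are continuous, and they are locally Lipschitz outside the set $\{\eta=0\}$, which has codimension two. For monotonicity it therefore suffices to show that the quadratic form of the Jacobian is nonnegative almost everywhere.

For a planar map $u\mapsto(f(r)+\mathrm ig(r))u$, this form is
$$(rf)'X^2+fY^2+rg'XY,$$
where $X$ and $Y$ are the radial and tangential components of the direction. For $Q$, the mixed term vanishes unless $2<r<3$. In that range the form is at least $3X^2+\frac32Y^2-3|XY|\ge0$. Hence $Q$ is monotone. For $H$, the form equals
$$|\eta|^{\alpha-1}\big(\alpha X^2+Y^2-(1-\alpha)\sqrt\alpha\,XY\big)\ge\frac\alpha2|\eta|^{\alpha-1}(X^2+Y^2).$$

Let $\chi(a)=1/(2+a)$ for $a\ge-1$, and $\chi(a)=(2+a)_+$ for $a\le-1$. Since $0\le b\le1$, almost everywhere
$$\partial_aP\ge\frac\alpha2\chi^2b^2,\qquad|\nabla_\eta P|\le\alpha\,\chi b\,|\eta|^{\frac{\alpha-1}2}.$$
So the form of $(P,H)$ in a direction $(\dot a,\dot\eta)$ is at least
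$$\frac\alpha2\Big(\chi b\,|\dot a|-|\eta|^{\frac{\alpha-1}2}|\dot\eta|\Big)^2\ge0.$$
Replacing $P(a,\eta)$ by $D^{-1}P(a/D,\eta)$ replaces $a$ and $\dot a$ by $a/D$ and $\dot a/D$ in this bound. Adding the monotone map $(Q(\mu u),0)$ preserves monotonicity. ∎
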